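\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A sharp conditioning threshold for gradient methods with nonnegative momentum on convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lapucci, Liuzzi, Lucidi, Pucci and Sciandrone compute the two coefficients of a gradient method with momentum from a $2\times2$ quadratic model. They prove an $O(\epsilon^{-2})$ complexity bound when a scaled version of the model matrix has its eigenvalues in a fixed interval $[c_1,c_2]$. We study how far this bound improves on smooth convex functions, for the worst admissible choice of the matrices and with dimension-free estimates in terms of the initial distance to a minimizer. Let $\chi=c_2/c_1$. With nonnegative momentum coefficients, the $O(1/k)$ rate of gradient descent holds if and only if $\chi\le3+2\sqrt2$. Above this threshold the exponent of the rate is at most $2\sqrt\chi/(\chi-1)$, and this value is sharp in the limit of a small Lipschitz constant. Hence no exponent below $2$ can replace the one in $O(\epsilon^{-2})$ for all $\chi$, even under convexity. If negative momentum is allowed and the Lipschitz constant is large enough, the $O(1/k)$ rate fails for every $\chi>1$. The examples for $N$ iterations have dimension $O(\log N)$.
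\end{abstract}

\section{Introduction}
This paper is about the problem
\[
\min_{x\in\R^n}f(x),
\]
where $f$ is convex, has an $L$-Lipschitz gradient and attains its minimum $f^*$ at some point $x^*$. The algorithms of interest are line search methods of the form
\begin{equation}\label{eq:method}
x_{k+1}=x_k+\eta_kd_k,\qquad d_k=-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}).
\end{equation}

Building on \cite{YS}, Lapucci et al.\ \cite{L} obtain $\alpha_k$ and $\beta_k$ by minimizing a quadratic model with a $2\times2$ matrix $H_k$. Their central result is a condition on $H_k$ alone: after a diagonal scaling, its eigenvalues should lie in a fixed interval $[c_1,c_2]$. The directions are then gradient-related, and an Armijo search reaches $\|\nabla f(x_k)\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations, without convexity. This order is optimal for nonconvex functions \cite{CDHS}. The ratio $\chi=c_2/c_1$ affects only the constant.

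On convex functions gradient descent does better. With $R=\|x_0-x^*\|$, it satisfies $f(x_k)-f^*=O(R^2/k)$ and needs $O(R/\epsilon)$ iterations, with constants independent of the dimension. We ask whether the condition of \cite{L} gives the same guarantees. The answer depends on $\chi$ and on the sign of the momentum. Put
\[
p=\frac{2\sqrt\chi}{\chi-1},
\]
with $p=\infty$ for $\chi=1$, so that $p<1$ exactly when $\chi>3+2\sqrt2$. We prove the following.
\begin{itemize}
\item[-] If $\chi\le3+2\sqrt2$ and all $\beta_k\ge0$, both guarantees hold and the iterates converge (Proposition~\ref{prop:below}). The critical value is included.
\item[-] If $\chi>3+2\sqrt2$, both guarantees fail for every $L>0$, even with $\beta_k\ge0$ and unit steps. For each $q>p$, the worst-case error after $N$ iterations is at least of order $R^2N^{-q}$, and the worst-case complexity is at least of order $(R/\epsilon)^{2/(1+q)}$ (Proposition~\ref{prop:above}).
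\item[-] The exponent $p$ in this statement is best possible. For each $q<\min\{1,p\}$, the error is $O(R^2k^{-q})$ once $L/c_1$ is small enough (Proposition~\ref{prop:small}).
\item[-] The sign condition cannot be dropped. For every $\chi>1$ and large enough $L$, there are runs with negative momentum that violate both guarantees (Proposition~\ref{prop:signed}).
\end{itemize}
Since $p\to0$ as $\chi\to\infty$, convexity does not lower the exponent $2$ for the framework as a whole. The lower bounds concern the worst matrices allowed by the condition of \cite{L}, rather than a particular rule for computing them. As usual, the hard function depends on the number of iterations.

Section~\ref{sec:idea} fixes the setting, explains the origin of the threshold and reviews earlier work. Section~\ref{sec:dir} describes the admissible directions. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

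\section{The main idea}\label{sec:idea}
Let $\F_L$ be the class of convex functions, in any finite dimension, that have an $L$-Lipschitz gradient and a minimizer. Fix $0<c_1\le c_2$ and $\gamma,\delta\in(0,1)$. Write $g_k=\nabla f(x_k)$ and $s_k=x_k-x_{k-1}$. In \cite{L}, the coefficients in \eqref{eq:method} solve
\begin{equation}\label{eq:system}
H_k\begin{bmatrix}\alpha_k\\ \beta_k\end{bmatrix}=\begin{bmatrix}\|g_k\|^2\\-g_k^Ts_k\end{bmatrix},
\end{equation}
and the condition on the symmetric matrix $H_k$ is
\begin{equation}\label{eq:cond}
c_1I\preceq D_k^{-1}H_kD_k^{-1}\preceq c_2I,\qquad D_k=\operatorname{diag}(\|g_k\|,\|s_k\|).
\end{equation}
The stepsize $\eta_k$ is the largest $\eta\in\{1,\delta,\delta^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
f(x_k+\eta d_k)\le f(x_k)+\gamma\eta\,g_k^Td_k.
\end{equation}
The method stops if $g_k=0$.

A \emph{restart} is an iteration with $\beta_k=0$ and $\alpha_k\in[1/c_2,1/c_1]$. A \emph{run} is a finite or infinite sequence generated by \eqref{eq:method} and \eqref{eq:armijo} in which iteration $0$ is a restart, and every later iteration either satisfies \eqref{eq:system}--\eqref{eq:cond} or is a restart. A run is \emph{nonnegative} if all $\beta_k\ge0$. This can always be enforced by restarting when \eqref{eq:system} returns $\beta_k<0$. As in the algorithm of \cite{L}, the sign of $\alpha_k$ is not prescribed.

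We use the notation
\[
\Delta_k=f(x_k)-f^*,\quad R_k=\|x_k-x^*\|,\quad R=R_0,\quad
h=\frac12\Big(\frac1{c_1}+\frac1{c_2}\Big),\quad \omega=\frac{\chi-1}{\chi+1}.
\]
Then $[1/c_2,1/c_1]=[h(1-\omega),h(1+\omega)]$ and $1/p=\omega/\sqrt{1-\omega^2}$. The inequality $\chi\le3+2\sqrt2$ is equivalent to $\omega^2\le1/2$.

\begin{definition}\label{def:slow}
A class of runs is \emph{$q$-slow on $\F_L$} if there is a constant $C$ with the following property. For every $N\ge1$ there are a function $f\in\F_L$ of at most $C\log(N+1)$ variables, with compact level sets, and a run in the class, with $R=1$ and no restart after iteration $0$, such that
\[
\Delta_N\ge C^{-1}N^{-q},\qquad \min_{k\le N}\|g_k\|\ge C^{-1}N^{-(1+q)/2}.
\]
\end{definition}
The normalization $R=1$ is harmless, because replacing $f$ by $z^2f(\cdot/z)$ and $x_k$ by $zx_k$ preserves both $\F_L$ and the runs.

The threshold has a geometric explanation. Condition \eqref{eq:cond} confines the normalized pair of coefficients to a disc. When $\chi>3+2\sqrt2$, this disc can cross the axis $\alpha_k=0$. The method may then ignore the gradient and continue along a straight line, provided the line makes an angle smaller than $\arccos p$ with the antigradient. A sequence of such lines can decrease $f$ while moving away from $x^*$. When $\chi\le3+2\sqrt2$ and $\beta_k\ge0$, every iteration damps the outward component of the previous direction. The damping degenerates at the critical value, but it still keeps the iterates within distance $O(R)$ of $x^*$.

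\subsection{Related works and open problems}
\begin{description}
\item[Rates under convexity] For gradient-related directions, a standard argument gives the rate $O(1/k)$ with the radius of the initial level set in place of $R$; see \eqref{eq:level} below. Analyses of inexact gradient descent with and without a level set bound are compared in \cite[Section~3.9]{BCS}. The estimates of \cite{VG} for relative gradient errors are expressed through $\Delta_0$. We are not aware of an earlier study of \eqref{eq:cond} in terms of $R$.

\item[Boundedness of the iterates] Gradient descent with an Armijo search is quasi-Fej\'er monotone \cite{BGIS}. Alvarez and Attouch \cite{AA} treat inertial proximal methods through a recursion for the positive part of $R_{k+1}^2-R_k^2$, assuming momentum weights bounded by a constant below one. Rates for the heavy-ball method with prescribed parameters are given in \cite{GFJ}. We borrow the idea of a recursion for a positive part from \cite{AA}. Since \eqref{eq:cond} allows $\beta_k>1$, we apply it to the normalized step.

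\item[Lower bounds for momentum methods] Acceleration is known to fail for the heavy-ball method with constant \cite{GTD} or predetermined \cite{MZ} parameters, and for exact minimization over the plane spanned by $g_k$ and $s_k$ \cite{KDG}. Related examples for conjugate gradient methods appear in \cite{DFST}. Those results rule out accelerated rates, whereas ours rule out the rate of gradient descent itself. A convex quadratic on which BFGS and conjugate gradients need order $\epsilon^{-2}$ iterations is given in \cite{DJYZ}, but there $\Delta_0$ is fixed and $R$ is not. Smoothing a maximum of affine functions, as we do below, is a standard device for lower bounds \cite{GN}.
\end{description}

\section{Properties of the search directions}\label{sec:dir}
For $k\ge1$ put
\[
v_k=-\frac{g_k}{\|g_k\|},\qquad \hat s_k=\frac{s_k}{\|s_k\|},\qquad t_k=v_k^T\hat s_k,\qquad b_k=(1,t_k)^T.
\]
We omit the index $k$ when possible. A direction is \emph{admissible} if it results from \eqref{eq:system} for some matrix satisfying \eqref{eq:cond}.

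\begin{proposition}\label{prop:disc}
The admissible directions are exactly the vectors
\begin{equation}\label{eq:disc}
d=\|g\|(u_1v+u_2\hat s),\qquad \|u-hb\|\le h\omega\|b\|,
\end{equation}
where $\alpha=u_1$ and $\beta=u_2\|g\|/\|s\|$. Moreover, there is $a>0$, depending only on $c_1,c_2,\gamma,\delta,L$, such that every run on $f\in\F_L$ satisfies
\begin{equation}\label{eq:descent}
\|d_k\|\le4h\|g_k\|,\qquad \Delta_k-\Delta_{k+1}\ge a\max\{\|g_k\|^2,\|s_{k+1}\|^2\}.
\end{equation}
\end{proposition}
\begin{proof}
System \eqref{eq:system} reads $u=(D^{-1}HD^{-1})^{-1}b$. Condition \eqref{eq:cond} says that this inverse is $h(I+Y)$ with $Y$ symmetric and $\|Y\|\le\omega$. The vectors $Yb$ fill the disc of radius $\omega\|b\|$, as is seen by taking multiples of reflections. This proves \eqref{eq:disc}.

It follows that $\|d\|\le\sqrt2\|u\|\|g\|\le4h\|g\|$ and $-g^Td=\|g\|^2u^Tb\ge h(1-\omega)\|g\|^2$. The resulting bounds on $\|d\|$ and $-g^Td$ also hold at restarts. By the descent lemma, \eqref{eq:armijo} holds for every $\eta\le\bar\eta=(1-\gamma)(1-\omega)/(8Lh)$. Hence $\min\{1,\delta\bar\eta\}\le\eta_k\le1$, and \eqref{eq:descent} follows from \eqref{eq:armijo}.
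\end{proof}

Two special cases of \eqref{eq:disc} will be used for $\chi>1$. Since $\omega^2(1+p^2)=1$,
\begin{align}
d&=-hg &&\text{is admissible, with }\beta=0,\text{ if } |t|\le1/p,\label{eq:gradstep}\\
d&=u_2\|g\|\hat s &&\text{is admissible, with }\alpha=0,\text{ if } (u_2/h-t)^2\le\omega^2(t^2-p^2).\label{eq:inertial}
\end{align}
We call these a \emph{gradient step} and an \emph{inertial step}.

The next result measures how much of the previous direction survives an iteration. Let $t_+=\max\{t,0\}$.

\begin{proposition}\label{prop:damp}
Let $\omega^2\le1/2$, and let $u$ satisfy \eqref{eq:disc} with $u_2\ge0$. Then $u_1\ge0$, and $\zeta=u_2/\|u_1v+u_2\hat s\|$ satisfies
\[
\zeta^2\le1-\frac{1-t_+^2}{256}.
\]
\end{proposition}
\begin{proof}
If $t\ge0$, then $u_1\ge h\big(1-\sqrt{(1+t^2)/2}\big)\ge h(1-t^2)/4$. If $t<0$, then $|u_2-ht|\ge h|t|$, so $(u_1-h)^2\le h^2(1-t^2)/2$ and $u_1\ge h/4$. In both cases $u_1\ge h(1-t_+^2)/4$.

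Since $(1+t^2)(1+4t^2)\le\frac98(1+2t^2)^2$, the Cauchy--Schwarz inequality gives
\[
u_1+2tu_2\ge h\Big(1+2t^2-\omega\sqrt{(1+t^2)(1+4t^2)}\Big)\ge\frac h4.
\]
Using $\|u_1v+u_2\hat s\|\le4h$, we obtain
\[
1-\zeta^2=\frac{u_1(u_1+2tu_2)}{\|u_1v+u_2\hat s\|^2}\ge\frac{1-t_+^2}{256}.\qedhere
\]
\end{proof}

\section{Complexity bounds in the convex case}\label{sec:upper}
In the proofs of this section we take $x^*=0$. Convexity gives
\begin{equation}\label{eq:convex}
\Delta_k\le g_k^Tx_k\le\|g_k\|R_k .
\end{equation}
If $R_k\le M$ for $k\le K$, then \eqref{eq:descent} and \eqref{eq:convex} yield $\Delta_k-\Delta_{k+1}\ge a\Delta_k^2/M^2$, and therefore
\begin{equation}\label{eq:level}
\Delta_k\le\frac{M^2}{ak}\qquad(1\le k\le K).
\end{equation}
So the task is to control the distance to $x^*$. Bounds on the gradient then follow from
\begin{equation}\label{eq:grad}
ak\min_{k\le i<2k}\|g_i\|^2\le\Delta_k,
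\end{equation}
which is a consequence of \eqref{eq:descent}.

\subsection{Conditions on $H_k$}
\begin{proposition}\label{prop:below}
Let $\chi\le3+2\sqrt2$. There is a constant $C$, depending only on $c_1,c_2,\gamma,\delta,L$, such that every nonnegative run on $f\in\F_L$ satisfies, for $k\ge1$,
\[
R_k\le CR,\qquad \Delta_k\le\frac{CR^2}{k},\qquad \min_{i\le k}\|g_i\|\le\frac{CR}{k}.
\]
If the run is infinite, it converges to a minimizer.
\end{proposition}
\begin{proof}
Fix $K\ge1$, and let $M=\max_{k\le K}R_k$ and $\vartheta=R/M\in(0,1]$. We bound $\vartheta$ from below. Put $\mu_0=0$ and
\[
\mu_k=\frac{(x_k^T\hat s_k)_+}{M}\quad(1\le k\le K),\qquad y_k=\frac{\|s_{k+1}\|}{M}\le2\quad(0\le k<K).
\]

Consider an iteration $k<K$ that is not a restart. By \eqref{eq:convex} we have $x_k^Tv_k\le0$, so
\[
x_k^T\hat s_k\le x_k^T\big(\hat s_k-(t_k)_+v_k\big)\le M\sqrt{1-(t_k)_+^2}.
\]
Thus $\mu_k^2\le1-(t_k)_+^2$. By Proposition~\ref{prop:damp}, $\hat s_{k+1}$ is the sum of $\zeta_k\hat s_k$ and a nonnegative multiple of $v_k$, with $\zeta_k\ge0$. Hence
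\[
x_k^T\hat s_{k+1}\le M\zeta_k\mu_k,\qquad \zeta_k^2\le1-\frac{\mu_k^2}{256}.
\]
At a restart the same inequalities hold with $\zeta_k=0$.

It follows that $\mu_{k+1}\le\zeta_k\mu_k+y_k$. With $\sigma_k=2y_k\mu_k+y_k^2$, we obtain
\begin{equation}\label{eq:two}
\mu_{k+1}^2\le\mu_k^2-\frac{\mu_k^4}{256}+\sigma_k,\qquad R_{k+1}^2\le R_k^2+M^2\sigma_k .
\end{equation}
Let $S=\sum_{k<K}\sigma_k$. The first inequality gives $\sum_{k<K}\mu_k^4\le256S$. Young's inequality and $y_k\le2$ give $\sigma_k\le\mu_k^4/512+Cy_k^{4/3}$. Summing and absorbing $S/2$ into the left side, we find
\[
S\le2C\sum_{k<K}y_k^{4/3}.
\]

Split the indices into the blocks $2^i\le k+1<2^{i+1}$. By \eqref{eq:descent}, the sum of $y_k^2$ over a nonempty block is at most $\Delta_{2^i-1}/(aM^2)$. By \eqref{eq:level} and $\Delta_k\le\Delta_0\le LR^2/2$, this is at most $C\min\{\vartheta^2,2^{-i}\}$. H\"older's inequality on each block yields
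\begin{equation}\label{eq:S}
S\le C\sum_{i\ge0}2^{i/3}\min\{\vartheta^2,2^{-i}\}^{2/3}\le C'\vartheta^{2/3}.
\end{equation}
The second inequality in \eqref{eq:two} now gives $1\le\vartheta^2+S\le(1+C')\vartheta^{2/3}$. Hence $M\le(1+C')^{3/2}R$ for every $K$. The two rates follow from \eqref{eq:level} and \eqref{eq:grad}.

For an infinite run, \eqref{eq:two} and \eqref{eq:S} show that $\sum_k(R_{k+1}^2-R_k^2)_+<\infty$. So $\|x_k-x^*\|$ converges, for every choice of the minimizer $x^*$. The run is bounded and its limit points are minimizers. Choosing one of them as $x^*$ proves convergence.
\end{proof}

\begin{remark}
The hypotheses can be enforced in the subspace, without knowing $L$. It suffices to clip the two eigenvalues of $D_k^{-1}H_kD_k^{-1}$ to $[c_1,(3+2\sqrt2)c_1]$ and to restart when $\beta_k<0$.
\end{remark}

\subsection{Conditions on $L$}
When $L/c_1$ is small, the gradient turns slowly, and the directions stay in a fixed cone around the antigradient. No sign condition is needed in this case.

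\begin{proposition}\label{prop:small}
Let $0<q<\min\{1,p\}$. There is $\epsilon_0=\epsilon_0(\chi,q)>0$ such that, if $L\le\epsilon_0c_1$, every run on $f\in\F_L$ satisfies, for $k\ge1$,
\[
\Delta_k\le CR^2k^{-q},\qquad \min_{i\le k}\|g_i\|\le CRk^{-(1+q)/2},
\]
where $C$ depends only on $c_1,c_2,\gamma,\delta,L,q$. If $\chi<3+2\sqrt2$ and $L/c_1$ is small enough in terms of $\chi$, every run is nonnegative, so these bounds also hold with $q=1$.
\end{proposition}
\begin{proof}
Choose $\theta\in(0,\pi/2)$ with $q<\cos\theta<\min\{1,p\}$. We first show that $\angle(d_k,v_k)\le\theta$ for all $k$.

Every $u$ in \eqref{eq:disc} is a positive multiple of $(1,t)+z(-t,1)$ for some $|z|\le1/p$. If $t=\cos\psi\ge0$, then
\begin{equation}\label{eq:tan}
\tan\angle(d,v)=\frac{|u_2|\sin\psi}{u^Tb}\le\frac{t\sin\psi+p^{-1}\sin\psi}{1+t^2}.
\end{equation}
For $0\le\psi\le\theta$ we have $t\sin\psi\le t^2\tan\theta$ and $p^{-1}\sin\psi<\tan\theta$. The right side of \eqref{eq:tan} is then smaller than $\tan\theta$. By continuity, this remains true for $\psi\le\theta'$, for some $\theta'\in(\theta,\pi/2)$.

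Note that $Lh\le L/c_1$, and suppose $4Lh\le\sin(\theta'-\theta)$. By \eqref{eq:descent}, $\|g_{k+1}-g_k\|\le4Lh\|g_k\|$, so $\angle(v_k,v_{k+1})\le\theta'-\theta$. Therefore $\angle(d_k,v_k)\le\theta$ implies $\angle(s_{k+1},v_{k+1})\le\theta'$, which implies $\angle(d_{k+1},v_{k+1})\le\theta$. The angle is zero at restarts, so the claim follows by induction.

Write $s=s_{k+1}$. The descent lemma gives $\Delta_k-\Delta_{k+1}\ge(\cos\theta-2Lh)\|g_k\|\|s\|$. Take $Lh$ so small that
\[
\nu=\frac{1-\cos\theta}{\cos\theta-2Lh}
\]
is positive and $1/(1+\nu)\ge q$. The eigenvalues of $g_ks^T+sg_k^T$ are at most $g_k^Ts+\|g_k\|\|s\|$. Hence
\[
2(x_k^Ts)(x_k^Tg_k)\le R_k^2(1-\cos\theta)\|g_k\|\|s\|\le\nu R_k^2(\Delta_k-\Delta_{k+1}).
\]
Put $\Phi_k=R_k^2+\Delta_k/a$. While $\Delta_{k+1}>0$, the last inequality, \eqref{eq:descent} and \eqref{eq:convex} give
\[
\Phi_{k+1}\le\Phi_k\Big(1+\nu\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big)\Big)\le\Phi_k\Big(\frac{\Delta_k}{\Delta_{k+1}}\Big)^{\nu}.
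\]
Thus $R_k^2\Delta_k^\nu\le\Phi_0\Delta_0^\nu$, and $\Delta_k-\Delta_{k+1}\ge a\Delta_k^{2+\nu}/(\Phi_0\Delta_0^\nu)$. By convexity of $z\mapsto z^{-1-\nu}$, each iteration increases $\Delta_k^{-1-\nu}$ by at least $a/(\Phi_0\Delta_0^\nu)$. So
\[
\Delta_k^{1+\nu}\le\frac{\Phi_0\Delta_0^\nu}{ak}.
\]
Both $\Phi_0$ and $\Delta_0$ are $O(R^2)$. Together with \eqref{eq:grad}, this proves the two bounds.

Finally, if $\chi<3+2\sqrt2$, then $p>1$ and we may choose $\theta,\theta'$ with $\cos\theta'>1/p$. Then $u_2$ is a positive multiple of $t+z>0$, and Proposition~\ref{prop:below} applies.
\end{proof}

\section{Construction of slow runs}\label{sec:lower}
Both lower bounds use a polygonal line that recedes from the minimizer while a convex function decreases along it. They differ in how they make the method follow this line, given that each step must lie in the span of the gradient and the previous step.

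\subsection{A polygonal line}
We compute in $\ell^2(\mathbb Z)$, with basis $(e_i)$ and shift $Ue_i=e_{i+1}$, and later pass to a finite-dimensional subspace. Given $\lambda>1$, $\rho\in(0,1)$ and vectors $X_0,G_0,W_0$, define
\begin{gather*}
X_j=\lambda^jU^jX_0,\quad E_j=X_{j+1}-X_j,\quad G_j=(\rho/\lambda)^jU^jG_0,\quad W_j=(\rho/\lambda)^jU^jW_0,\\
\ell_j(x)=G_j^Tx,\quad w_j(x)=W_j^Tx-\rho^j,\quad |y|_*=\sup_i\lambda^{-i}|y_i|,\quad \bar q=\frac{\log(1/\rho)}{\log(\lambda^2/\rho)}.
\end{gather*}

\begin{proposition}\label{prop:polygon}
For every $\theta\in(0,\pi/2)$ and $\tau>0$, these data can be chosen with the following properties.
\begin{itemize}
\item[(i)] The vectors $X_0,E_0,G_0,W_0$ lie in a two-dimensional subspace whose elements $y$ satisfy $|y|_*<\infty$ and $y_i=0$ for $i>0$. Also $X_0^TE_0>0$, $W_0^TE_0=0$ and $W_0^TG_0>0$.
\item[(ii)] We have $|\angle(-G_0,E_0)-\theta|\le\tau$, $\|G_{\pm1}-G_0\|\le\tau\|G_0\|$, $\angle(E_{-1},E_0)\le\tau$ and $\bar q\le\cos\theta+\tau$.
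\item[(iii)] There is $a_1>0$ such that, for all $i,j$ and all $x=X_j+zE_j$ with $z\in[0,1]$,
\begin{gather*}
\ell_j(x)=(1-z)\rho^j+z\rho^{j+1},\qquad w_j(x)=0,\qquad w_i(x)\le0,\\
\ell_j(x)-\ell_i(x)\ge a_1\rho^{\min\{i,j\}}\cdot
\begin{cases}z&\text{if }i=j-1,\\1-z&\text{if }i=j+1,\\1&\text{if }|i-j|\ge2.\end{cases}
\end{gather*}
\end{itemize}
\end{proposition}
\begin{proof}
Let $r\in(0,1)$ and $\lambda=r^{-\nu}$, where $1+2\nu=1/\cos\theta$. Put
\[
Z_j=\sum_{i\le j}\lambda^ie_i,\qquad V_j=\sum_{i\le j}\lambda^ir^{j-i}e_i,\qquad X_j=Z_j-V_j .
\]
Then $X_{j+1}=Z_j-rV_j$, so $E_j=(1-r)V_j$. Moreover
\begin{equation}\label{eq:gram}
\|Z_0\|^2=\frac1{1-\lambda^{-2}}>Z_0^TV_0=\frac1{1-r\lambda^{-2}}>\|V_0\|^2=\frac1{1-r^2\lambda^{-2}}.
\end{equation}
In particular, $X_0^TV_0>0$.

For a real number $\varrho$, let $G(\varrho)=AZ_0-BV_0$ be determined by $G(\varrho)^TX_0=1$ and $G(\varrho)^TX_1=\varrho$. Then
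\[
G(r)^TZ_0=0,\quad G(r)^TV_0=-1,\qquad G(1)^TZ_0=1,\quad G(1)^TV_0=0 .
\]
By \eqref{eq:gram} and the Cauchy--Schwarz inequality, $0<A<B$ for $\varrho=r$ and for $\varrho=1$. We take $W_0=G(1)$ and $G_0=G(\rho)$, where $\rho<r$ is so close to $r$ that $0<A<B$ still holds. Since $W_0^TG_0$ equals the coefficient $A$ of $G_0$, property (i) follows.

For (ii), first consider $\rho=r$ and let $r\to1$. Then $\bar q=\cos\theta$, and \eqref{eq:gram} gives
\[
\cos\angle(-G_0,E_0)=\sin\angle(Z_0,V_0)=\frac{\lambda(1-r)}{\lambda^2-r}\longrightarrow\cos\theta .
\]
We also have $\lambda UZ_0=Z_0+\lambda e_1$ and $\lambda UV_0=rV_0+\lambda e_1$, while $\lambda\to1$ and $\|Z_0\|,\|V_0\|\to\infty$. Since $\sin\angle(Z_0,V_0)$ stays away from zero, $\|Uy-y\|=o(\|y\|)$ uniformly on the span of $Z_0$ and $V_0$. So the inequalities in (ii) hold strictly for $r$ near $1$. They persist for $\rho<r$ close enough to $r$.

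For (iii), let $\varrho\in\{\rho,1\}$ and $\phi_m=G(\varrho)^TX_m$. For $m\ge0$, the part of $X_m$ with indices $i\le0$ is $Z_0-r^mV_0$, and the part of $G(\varrho)$ with indices $i\le-m$ is $AZ_{-m}-Br^mV_{-m}$. Therefore
\[
\phi_m=1-(1-\varrho)\sum_{i=0}^{m-1}r^i,\qquad \phi_{-m}=\lambda^{-2m}\big(1+(1-r^m)B\,V_0^TX_0\big).
\]
Since $1-r^m\le m(1-r)$, Bernoulli's inequality gives $0<\phi_{-m}\le\phi_{-1}^m$. From $rE_{-1}=E_0-(1-r)e_0$ we get
\[
\phi_{-1}=1+\frac{1-\varrho-(1-r)(B-A)}{r}<1+\frac{1-\varrho}{r}\le\frac1\varrho .
\]

For $\varrho=1$, these formulas show that $w_i(X_j)=\rho^i(\phi_{j-i}-1)$ is nonpositive, and zero for $j\ge i$. For $\varrho=\rho$, we have $\ell_i(X_j)=\rho^i\phi_{j-i}$. This equals $\rho^j$ for $j\in\{i,i+1\}$, and otherwise
\[
\rho^j-\ell_i(X_j)\ge
\begin{cases}\rho^i(1-\rho)(r-\rho)&\text{if }j\ge i+2,\\ \rho^j(1-\rho\phi_{-1})&\text{if }j<i.\end{cases}
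\]
Linear interpolation between $X_j$ and $X_{j+1}$ proves (iii).
\end{proof}

If $y'_i=0$ for $i>j+1$, summing a geometric series gives the first of the bounds
\begin{equation}\label{eq:weighted}
|y^Ty'|\le C\lambda^{2j}|y|_*|y'|_*,\qquad |\ell_j(y)|\le C\rho^j|y|_* .
\end{equation}
The second follows from $|G_j|_*=\rho^j\lambda^{-2j}|G_0|_*$. From now on, constants may depend on the polygonal line but never on the indices.

Our objective functions are obtained by smoothing. Let $F$ be the maximum of finitely many affine functions, called \emph{pieces}. Assume that one piece is the zero function and that $F(0)=0$. The Moreau envelope
\begin{equation}\label{eq:moreau}
f(x)=\min_y\Big\{F(y)+\frac\Lambda2\|y-x\|^2\Big\}
\end{equation}
is convex, has a $\Lambda$-Lipschitz gradient and attains its minimum $0$ at the origin.

\begin{proposition}\label{prop:smooth}
Every piece $\ell$ satisfies $\ell-\|\nabla\ell\|^2/(2\Lambda)\le f\le F$. Suppose that, on the closed ball with centre $x$ and radius $m/\Lambda$, $F$ is the maximum of a subfamily of pieces whose gradients have norm at most $m$. Then $\nabla f(x)$ is a convex combination of these gradients. If the subfamily is a single piece $\ell$, then $f(x)=\ell(x)-\|\nabla\ell\|^2/(2\Lambda)$.
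\end{proposition}
\begin{proof}
The envelope is monotone in $F$, and the envelope of $\ell$ is $\ell-\|\nabla\ell\|^2/(2\Lambda)$. Taking $y=x$ gives $f\le F$.

Let $F'$ be the maximum of the subfamily, and let $y$ solve \eqref{eq:moreau} with $F'$ in place of $F$. Then $\Lambda(x-y)\in\partial F'(y)$, so $y$ lies in the ball. Since $F\ge F'$ with equality at $y$, the same point solves \eqref{eq:moreau}. Hence the two envelopes agree at $x$, and $\nabla f(x)=\Lambda(x-y)$.
\end{proof}

Each construction below fixes $j_0\ge0$, $\Lambda$ and $x_0$. For every $J\ge j_0$, it uses the zero piece and two pieces for each index $j_0\le j\le J+1$, and it produces a run divided into stages $j=j_0,\dots,J$. We shall verify that, for some $a_2>0$ independent of $j$ and $J$,
\begin{equation}\label{eq:stage}
\begin{gathered}
\text{stage $j$ has at least $a_2(\lambda^2/\rho)^j$ iterations $k$, and for each of them}\\
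f(x_k)\ge a_2\rho^j,\qquad \|g_k\|\ge a_2(\rho/\lambda)^j .
\end{gathered}
\end{equation}

\begin{remark}\label{rem:count}
Property \eqref{eq:stage} implies that the runs are $q$-slow on $\F_L$ for all $q\ge\bar q$ and $L\ge2\Lambda$. To see this, take the least $J\ge j_0$ with $a_2(\lambda^2/\rho)^J>N$. Then $(\lambda^2/\rho)^J\le CN$, so
\[
\rho^J\ge(CN)^{-\bar q},\qquad(\rho/\lambda)^{2J}\ge(CN)^{-1-\bar q}.
\]
Restrict $f$ to the span of $x_0$ and the gradients of the pieces, which has dimension $O(\log(N+1))$. Then add $\frac\Lambda2\operatorname{dist}(x,\mathcal B)^2$, where $\mathcal B$ is a ball containing the origin and all trial points of the run. This makes the level sets compact and leaves the run unchanged. Finally, rescale to $R=1$ by a factor that does not depend on $N$.
\end{remark}

\subsection{Nonnegative momentum above the threshold}
Inertial steps allow the method to follow a long edge. The difficulty is to pass to the next edge, whose direction is not in the current search plane. We first take a gradient step, which erases the old direction. A slight change of the gradient then selects a new plane, in which the method can turn gradually.

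\begin{proposition}\label{prop:above}
Let $\chi>3+2\sqrt2$ and $q>p$. For every $L>0$, the nonnegative runs with all $\eta_k=1$ are $q$-slow on $\F_L$.
\end{proposition}
\begin{proof}
Put $\Lambda=L/2$ and fix $\bar t,\theta$ with $p<\bar t<\cos\theta<\min\{q,1\}$. Apply Proposition~\ref{prop:polygon} with $\tau$ small in terms of $\chi,\gamma,q,\bar t,\theta$. In particular, $\bar q\le q$. We then choose small positive numbers $\xi_1,\xi_2,\xi_3$, in this order, and finally a large $j_0$.

\smallskip\noindent\emph{Step 1: the pieces.} Define
\[
P_j=X_j+\xi_1E_j,\qquad Q_j=P_j-\xi_2\lambda^{2j}\rho^{-j}G_j,\qquad T_j=P_{j+1}-Q_j .
\]
These are the images of $P_0,Q_0,T_0$ under $\lambda^jU^j$. The pieces of index $j$ are $\ell_j$ and
\[
\ell_j'(x)=\ell_j(x)+\xi_3\rho^j\lambda^{-2j}\,T_j^T\Big(x-\frac{P_j+Q_j}2\Big),
\]
whose gradient is $G_j'=G_j+\xi_3\rho^j\lambda^{-2j}T_j$.

For small $\xi_1,\xi_2$, the vector $T_0$ is close to $E_0$, and $P_0,Q_0$ are close to $X_0$. Hence $|\angle(-G_j,T_j)-\theta|\le2\tau$. Also $\ell_j'(0)<0$ because $X_0^TE_0>0$, so $F(0)=0$. Since $T_0^T(Q_0-P_0)>0$, the difference $\ell'_j-\ell_j$ is a fixed negative multiple of $\rho^j$ at $P_j$ and a fixed positive multiple of $\rho^j$ at $Q_j$.

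Let $\Gamma_j=[P_j,Q_j]\cup[Q_j,P_{j+1}]$. Every point of $\Gamma_j$ is within $|\cdot|_*$-distance $C(\xi_1+\xi_2)$ of $[X_j,X_{j+1}]$, and $|Q_j-P_j|_*\le C\xi_2$. By \eqref{eq:weighted}, $|\ell_i'-\ell_i|\le C\xi_3\rho^i$ on $\Gamma_j$ for all $i$. Here $C$ does not depend on $\xi_1,\xi_2,\xi_3\le1$. Proposition~\ref{prop:polygon}(iii) and \eqref{eq:weighted} therefore give $a_3>0$ such that:
\begin{itemize}
\item[(a)] on $\Gamma_j$, we have $\ell_j\ge a_3\rho^j$, and $\ell_j$ exceeds both pieces of index $i$ by at least $a_3\rho^{\min\{i,j\}}$ whenever $|i-j|\ge2$;
\item[(b)] at $P_j$, the piece $\ell_j$ exceeds every other piece of any index $i$ by at least $a_3\rho^{\min\{i,j\}}$, and the same is true of $\ell_j'$ at $Q_j$.
\end{itemize}

\smallskip\noindent\emph{Step 2: the gradient of $f$.} A displacement of length at most $1$ changes a piece of index $i\ge j_0$ by at most $C\lambda^{-j_0}\rho^i$. So, for large $j_0$, (a) and (b) hold with $a_3/2$ within distance $1$ of the stated sets. For large $j_0$, all gradients of pieces also have norm at most $\Lambda/2$. Proposition~\ref{prop:smooth} gives
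\[
\nabla f(P_j)=G_j,\qquad \nabla f(x)=G_j'\quad\text{if }\|x-Q_j\|\le1/2 .
\]
It also shows that, within distance $1/2$ of $\Gamma_j$, the gradient is a convex combination of the vectors $G_i,G_i'$ with $|i-j|\le1$. For small $\xi_3$ and large $j_0$, it follows that
\begin{equation}\label{eq:near}
\|\nabla f(x)-G_j\|\le2\tau\|G_j\|,\qquad f(x)\ge\frac{a_3}4\rho^j\qquad\text{if }\operatorname{dist}(x,\Gamma_j)\le1/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: turning at $Q_j$.} Suppose that the gradient is $G_j'$ and that the previous step has direction $-G_j$. The vector $-G_j$ is a positive combination of the independent vectors $-G_j'$ and $T_j$. In their plane, measured from $-G_j'$, the vectors $-G_j$ and $T_j$ thus lie at angles $0<\psi_-<\psi_+$. These angles do not depend on $j$, and $\cos\psi_+\ge\bar t$.

Let the previous step lie in this plane at an angle $\psi\in[\psi_-,\psi_+]$. Since $\cos\psi>p$, the point $u=(0,h\cos\psi)$ is interior to the disc \eqref{eq:disc}. Since $\psi\ge\psi_->0$, the vectors $v,\hat s$ form a basis of the plane. By compactness there is $\varphi>0$, independent of $\psi$ and $j$, such that the step of length $h\|G_j'\|\cos\psi$ at any angle in $[\psi,\psi+\varphi]$ is admissible with $u_2>0$.

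A fixed number of such steps therefore turns the direction from $-G_j$ to exactly $T_j$. All these steps lie in the cone generated by $-G_j$ and $T_j$. Their sum is thus
\[
-z_1G_j+z_2\|G_j\|\frac{T_j}{\|T_j\|},
\]
with $z_1,z_2\ge0$ independent of $j$. If the turn starts at $Q_j^-=Q_j+z_1G_j$, it ends at $Q_j^+=Q_j+z_2\|G_j\|T_j/\|T_j\|$. For large $j_0$, these two points lie on the two segments of $\Gamma_j$, and the whole turn stays within distance $1/2$ of $Q_j$, where the gradient is indeed $G_j'$.

\smallskip\noindent\emph{Step 4: the run.} Let $x_0=P_{j_0}$. Stage $j$ leads from $P_j$ to $P_{j+1}$ through:
\begin{enumerate}
\item the gradient step $-hG_j$;
\item equal inertial steps up to $Q_j^-$, of length within a factor $1\pm\tau$ of $h\|G_j\|$;
\item the turn from $Q_j^-$ to $Q_j^+$;
\item equal inertial steps up to $P_{j+1}$, of length within a factor $1\pm\tau$ of $h\|G_j\|\cos\theta$.
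\end{enumerate}
The two straight portions have length of order $\lambda^j$. For large $j_0$ they can be subdivided as stated, and each takes order $(\lambda^2/\rho)^j$ steps.

The gradient step is the initial restart if $j=j_0$. Otherwise it is admissible by \eqref{eq:gradstep}, because $p<1$. By \eqref{eq:near}, both $t$ and $u_2/h$ equal $1+O(\tau)$ in part 2, and both equal $\cos\theta+O(\tau)$ in part 4, with absolute constants. For small $\tau$, we thus have $t\ge\bar t$, and \eqref{eq:inertial} holds. So all steps are admissible with $\beta\ge0$.

It remains to check the line search. Each step $d$ of stage $j$, taken from a point $x$ with gradient $g$, satisfies $-g^Td\ge\bar t(1-2\tau)\|G_j\|\|d\|$. By convexity and \eqref{eq:near},
\[
f(x+d)-f(x)\le\nabla f(x+d)^Td\le g^Td+4\tau\|G_j\|\|d\|\le\gamma g^Td
\]
for small $\tau$. So the unit step is accepted. Now \eqref{eq:near} gives \eqref{eq:stage}, and Remark~\ref{rem:count} completes the proof.
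\end{proof}

\begin{remark}
Fix $c_1,c_2,\gamma,\delta$ and $L$. By Propositions~\ref{prop:below} and~\ref{prop:above}, a dimension-free bound $\Delta_k\le CR^2/k$ holds for all nonnegative runs on $\F_L$ if and only if $\chi\le3+2\sqrt2$. By Proposition~\ref{prop:small}, the supremum of the exponents $q\le1$ for which a bound $\Delta_k\le CR^2k^{-q}$ holds tends to $\min\{1,p\}$ as $L\to0$. For instance, $\chi=100$ gives $p=20/99$.
\end{remark}

\subsection{Negative momentum}
Below the threshold, the disc \eqref{eq:disc} does not meet the axis $\alpha=0$. Negative momentum offers another way to follow an edge. We place a steep wall along it, so that the line search shortens every gradient step taken from the wall. The next iteration subtracts a multiple of this short step and returns to the wall.

\begin{proposition}\label{prop:signed}
Let $\chi>1$ and $q>2\chi^{1/4}/(1+\sqrt\chi)$. For all sufficiently large $L$, the class of all runs is $q$-slow on $\F_L$. In particular, this holds for some $q<1$.
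\end{proposition}
\begin{proof}
Choose $\theta\in(0,\pi/2)$ with $2\chi^{1/4}/(1+\sqrt\chi)<\cos\theta<q$. The first inequality is equivalent to $\sin\theta<(\sqrt\chi-1)/(\sqrt\chi+1)$, and hence to
\[
\frac{2\sin\theta}{1+\sin^2\theta}<\omega .
\]
The left side is the sine of the acute angle between $(1,\sin\theta)$ and $(1,-\sin\theta)$. So there is $z>0$ such that
\begin{equation}\label{eq:interior}
\bar u=\frac z{\cos\theta}(1,-\sin\theta)\quad\text{is interior to the disc \eqref{eq:disc} for }t=\sin\theta .
\end{equation}
Apply Proposition~\ref{prop:polygon} with a small $\tau$, so that in particular $\bar q\le q$. We then choose, in this order, a large $K$, a large $j_0$, a small $\mu>0$, a small $\kappa=\delta^mh$ with $m\in\mathbb N$, and a large $\Lambda$.

\smallskip\noindent\emph{Step 1: the points and the pieces.} Put $G_j'=G_j+KW_j$. For large $K$, the number $\sigma=G_0^TG_0'/\|G_0'\|^2$ lies in $(0,\gamma)$. Fix $\xi\in(0,1)$ with
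\begin{equation}\label{eq:xi}
\delta\xi(1-\sigma)<\gamma-\sigma<\xi(1-\sigma).
\end{equation}
The pieces of index $j$ are
\[
\ell_j^-=\ell_j-\mu\|G_j\|^2,\qquad \ell_j^+=\ell_j^-+Kw_j+\xi\kappa(1-\sigma)\|G_j'\|^2,
\]
with gradients $G_j$ and $G_j'$. For small $\kappa$, both are negative at the origin.

Let $n_j=\lceil\|E_j\|/(z\|G_j\|)\rceil$, which has order $(\lambda^2/\rho)^j$. For $0\le l<n_j$ define
\[
P_{j,l}=X_j+\frac l{n_j}E_j,\qquad Q_{j,l}=P_{j,l}-\kappa G_j' .
\]
The run starts at $P_{j_0,0}$. Stage $j$ visits $P_{j,0},Q_{j,0},P_{j,1},Q_{j,1},\dots$ and ends at $P_{j+1,0}=X_{j+1}$.

\smallskip\noindent\emph{Step 2: the gradient of $f$.} Write $P=P_{j,l}$ and $Q=Q_{j,l}$. For $i<j$, Proposition~\ref{prop:polygon}(iii) gives
\[
\ell_j^-(P)-\ell_i^-(P)\ge\mu(1-\rho^2/\lambda^2)\|G_i\|^2 .
\]
For $i>j$ it gives
\[
\ell_j^-(P)-\ell_i^-(P)\ge a_1\rho^j/n_j-\mu\|G_j\|^2,
\]
and $\rho^j/n_j$ has order $\|G_j\|^2$. So, for small $\mu$, there is $a_4>0$ such that
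\[
\ell_j^-(P)\ge a_4\rho^j,\qquad \ell_j^-(P)-\ell_i^-(P)\ge a_4\max\{\|G_i\|,\|G_j\|\}^2\quad(i\ne j).
\]

Since $w_i(P)\le0$, we have $\ell_i^+(P)\le\ell_i^-(P)+C\kappa\|G_i\|^2$. A displacement of length at most $2\kappa\|G_j'\|$ changes a piece of index $i$ by at most $C\kappa\|G_i\|\|G_j\|$. Here $C$ depends on $K$ but not on $\kappa$. For small $\kappa$, it follows that $F=\max\{\ell_j^-,\ell_j^+\}$ within distance $2\kappa\|G_j'\|$ of $P$.

From $w_j(P)=0$ and $KW_j^TG_j'=(1-\sigma)\|G_j'\|^2$, we get
\[
(\ell_j^+-\ell_j^-)(P)=\xi\kappa(1-\sigma)\|G_j'\|^2,\qquad
(\ell_j^--\ell_j^+)(Q)=(1-\xi)\kappa(1-\sigma)\|G_j'\|^2 .
\]
So, for $\Lambda$ large independently of $j$, $l$ and $J$, Proposition~\ref{prop:smooth} applies at $P$ with the single piece $\ell_j^+$, and at $Q$ with the single piece $\ell_j^-$. In particular,
\[
\nabla f(P)=G_j',\qquad\nabla f(Q)=G_j,
\]
and both function values are at least $a_4\rho^j/2$.

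\smallskip\noindent\emph{Step 3: the directions.} The approximations in this step are uniform in $j$ and $l$. They become arbitrarily accurate with the choice of $\tau$, $K$, $j_0$ and $\kappa$.

At $Q$, we need the direction $d=E_j/n_j+\kappa G_j'$, which leads to the next point. By Proposition~\ref{prop:polygon}(i), it lies in the span of the gradient $G_j$ and the previous step $-\kappa G_j'$. In the orthonormal basis $E_j/\|E_j\|,\ W_j/\|W_j\|$ of this plane, the vectors $v$, $\hat s$ and $d/\|G_j\|$ are close to
\[
(\cos\theta,-\sin\theta),\qquad(0,-1),\qquad(z,0),
\]
respectively. Hence $t$ is close to $\sin\theta$ and $u$ is close to $\bar u$. By \eqref{eq:interior}, $d$ is admissible.

At $P$, we take $d=-hG_j'$. At the first point of the run, this is the initial restart. At every later $P$, the previous step is nearly parallel to $E_j$; for $l=0$ this uses $\angle(E_{j-1},E_j)\le\tau$. The gradient is nearly parallel to $W_j$. So $t$ is close to $0$, and $d$ is admissible by \eqref{eq:gradstep}.

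\smallskip\noindent\emph{Step 4: the line search.} For $y>0$, Proposition~\ref{prop:smooth} gives
\begin{multline*}
f(P)-f(P-yG_j')-\gamma y\|G_j'\|^2\\
\le\big(\xi\kappa(1-\sigma)-y(\gamma-\sigma)\big)\|G_j'\|^2+\frac{\|G_j\|^2-\|G_j'\|^2}{2\Lambda},
\end{multline*}
with equality at $y=\kappa$. By \eqref{eq:xi}, for large $\Lambda$ the right side is negative for all $y\ge\kappa/\delta$ and positive at $y=\kappa$. The search from $P$ therefore returns $\eta=\delta^m$, which leads to $Q$.

The unit step $d$ from $Q$ leads to the next point $P'$ of the polygonal line. By Step 2, $F(P')$ equals $\ell_j^+(P')$, or $\ell_{j+1}^+(P')$ if $P'=X_{j+1}$. Since $\ell_j$ and $\ell_{j+1}$ agree at $X_{j+1}$, in both cases
\[
f(P')-f(Q)\le G_j^Td+\Big(\mu+C\kappa+\frac1{2\Lambda}\Big)\|G_j\|^2 .
\]
The ratio $-G_j^Td/\|G_j\|^2$ is close to $z\cos\theta>0$. So the unit step is accepted when $\mu$, $\kappa$ and $1/\Lambda$ are small.

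Stage $j$ has $2n_j$ iterations, and Step 2 gives the remaining bounds in \eqref{eq:stage}. Remark~\ref{rem:count} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
In the nonconvex analysis of \cite{L}, the ratio $c_2/c_1$ and the sign of the momentum do not affect the order of complexity. For convex functions and dimension-free bounds in terms of the initial distance, both matter. With nonnegative momentum, the guarantees of gradient descent survive exactly when $c_2/c_1\le3+2\sqrt2$. Without the sign restriction, they fail for every $c_2/c_1>1$ once $L$ is large.

Several questions remain open. Above the threshold, our exponents match only in the limit $L/c_1\to0$, and we have not determined the exact exponent for a fixed $L$. The runs of Proposition~\ref{prop:above} use coefficients $\alpha_k\le0$, which \eqref{eq:cond} allows, so they do not cover variants that also enforce $\alpha_k>0$. The case $c_1=c_2$ with negative momentum and large $L$ is not settled. Finally, our examples choose the matrices adversarially. We do not know whether the finite-difference, interpolation or diagonal rules of \cite{L} can produce similar behaviour.

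\end{document}
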